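\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}

\title{Logarithmic Regret with Single-bit Feedback\\ via Markov's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kiremitci, Donmez and Sayin showed that agents who broadcast one bit per round can maximize social welfare in a finite game with $O(\log T)$ expected regret. We give a shorter and more elementary proof of their theorem, with the same algorithm, assumptions and constants. A single application of Markov's inequality replaces the estimation of joint-action frequencies, Hoeffding's inequality and the union bound. It shows that the agents commit incorrectly after $K$ rounds with probability at most $(1-\xi)^K$, where $\xi$ is the margin in the original theorem. As a by-product, a shorter exploration phase reduces the coefficient of $\log T$ from order $\xi^{-2}$ to order $\xi^{-1}$.
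\end{abstract}

\noindent\textbf{Index Terms:} welfare maximization, single-bit feedback, explore-then-commit, Markov's inequality

\section{Introduction}

An agent that sees only its own payoff cannot tell which joint action is best for the group. Payoff-based learning rules can nevertheless select efficient outcomes \cite{marden} or efficient equilibria \cite{pradelski}, and binary messages allow the structural conditions on the game to be relaxed \cite{menon}. The guarantees in these works are asymptotic.

Kiremitci, Donmez and Sayin \cite{kds} obtain a finite-time guarantee for their \emph{Single-Bit Coordination Dynamics for Pareto-Efficient Outcomes (SBC-PE)}. The agents explore uniformly and signal satisfaction at random. Each then commits to the local action that was most often endorsed by everyone. The regret proof in \cite{kds} first separates the endorsement probability of the optimum from the others by a margin $\xi$. It then shows that the local choices are correct if the empirical frequencies of all $M$ feasible joint actions are accurate to within $\xi$. Finally, Hoeffding's inequality and a union bound give an error probability of at most $2Me^{-2K\xi^2}$ after $K$ rounds. The mechanism has since been extended to stochastic games \cite{kds2} and to dynamic networks \cite{ks}. The proof in \cite{ks} follows the same three steps, and we know of no simpler earlier argument.

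We prove the main theorem of \cite{kds} without estimating any frequency. Start with the number $1$. Divide it by $M/(M-1)$ whenever the optimum is endorsed, and multiply it by $M/(M-1)$ whenever another joint action is endorsed. An agent can commit incorrectly only if the final value is at least $1$. However, each round multiplies the expected value by at most $1-\xi$, so the error probability is at most $(1-\xi)^K$.

The ingredients have precedents. Comparing the optimum with all other joint actions combined is the idea behind \cite[Lemma 1 and Proposition 1]{kds}, and we keep the usual explore-then-commit accounting of regret used there. Applying Markov's inequality to a product of independent factors is the method of Bernstein and Chernoff \cite{chernoff}, and products of this form go back to de Moivre's treatment of the gambler's ruin. Exponential error bounds are also well known for majority voting and mode estimation, e.g., see \cite{aeeneh,arnal}. Our contribution is to apply the method directly to the counters of SBC-PE with the base $M/(M-1)$, for which the margin $\xi$ comes out of a one-line computation.

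Sections \ref{sec:problem} and \ref{sec:algorithm} recall the model and the algorithm. Section \ref{sec:results} contains the proof, Section \ref{sec:example} works through an example, and Section \ref{sec:conclusion} compares the two arguments.

\section{Problem Formulation}\label{sec:problem}

We use the model and notation of \cite{kds}. Agent $i\in N=\{1,\dots,n\}$ has a finite action set $A_i$, a utility $u_i:A\to\mathbb{R}$ on $A=\prod_{j\in N}A_j$, a weight $w_i>0$ and a threshold $\lambda_i$. The social welfare and the feasible set are
\[
W(a)=\sum_{i\in N}w_iu_i(a),\qquad
A_\lambda=\{a\in A: u_i(a)>\lambda_i\ \text{for all } i\in N\},
\]
and $M\coloneqq|A_\lambda|$. The game is repeated for $T\ge1$ stages, with the goal of maximizing $W$ over $A_\lambda$. At each stage, an agent sees its own action, its own utility and at most one bit from every other agent.

\section{Algorithm}\label{sec:algorithm}

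SBC-PE \cite[Algorithm 1]{kds} takes a parameter $\epsilon\in(0,1)$ and an exploration length $K\in\{0,\dots,T\}$. Its random draws are independent across agents and stages.

\medskip
\noindent\textbf{Exploration} ($t=1,\dots,K$). Agent $i$ draws $a_i^t$ uniformly from $A_i$. If $u_i(a^t)>\lambda_i$, it broadcasts $1$ with probability $\epsilon^{1-w_iu_i(a^t)}$. In all other cases it broadcasts $0$. We call the stage \emph{endorsed} if every agent broadcasts $1$.

\medskip
\noindent\textbf{Exploitation} ($t=K+1,\dots,T$). Let $c_i(a_i)$ be the number of endorsed stages at which agent $i$ played $a_i$. The agent fixes $\bar a_i\in\argmax_{a_i\in A_i}c_i(a_i)$, breaking ties arbitrarily, and plays it at every remaining stage. We write $\bar a=(\bar a_1,\dots,\bar a_n)$.

\section{Results}\label{sec:results}

Performance is measured by the regret
\[
R_T=T\max_{a\in A_\lambda}W(a)-\sum_{t=1}^T W(a^t).
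\]
The hypotheses are those of \cite[Assumption 1]{kds}.

\begin{assumption}\label{assm}\leavevmode
\begin{enumerate}[label=(\roman*),noitemsep]
\item $w_iu_i(a)<1$ for all $i\in N$ and $a\in A$.
\item $W$ has exactly one maximizer $a^*$ over $A_\lambda$.
\item $\epsilon<(M+\delta)^{-1/\Delta_1}$ for some $\delta>0$, where
\[
\Delta_1\coloneqq W(a^*)-W_2,\qquad W_2\coloneqq\max_{a\in A_\lambda\setminus\{a^*\}}W(a).
\]
\end{enumerate}
\end{assumption}

Part (i) makes the signaling probabilities valid, and the definition of $\Delta_1$ presupposes $M\ge2$. The constants in the regret bound are\footnote{In \cite[Eq.~(11)]{kds}, the maximum in the exponent of $\xi$ is written over joint actions other than $a^*$. It ranges over the feasible ones, as \cite[Eq.~(12)]{kds} requires and as its counterpart \cite[Eq.~(29)]{ks} states explicitly.}
\[
\Delta\coloneqq\max_{a\in A}\bigl(W(a^*)-W(a)\bigr)>0,\qquad
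\xi\coloneqq\frac{\delta}{|A|M}\,\epsilon^{n-W_2}.
\]

Let $\theta(a)$ be the probability that a given exploration stage has joint action $a$ and is endorsed. Multiplying the agents' probabilities gives $\theta(a)=\epsilon^{n-W(a)}/|A|$ for $a\in A_\lambda$, and $\theta(a)=0$ otherwise. Put $s\coloneqq\max_{a\ne a^*}\theta(a)=\epsilon^{n-W_2}/|A|$, so that $\xi=\delta s/M$. Part (iii) then reads
\begin{equation}\label{eq:gap}
\theta(a^*)=\epsilon^{-\Delta_1}s>(M+\delta)s=M(s+\xi).
\end{equation}
In particular, $0<\xi<1/M\le1/2$.

The next proposition bounds the probability that any agent commits incorrectly.

\begin{proposition}\label{prop}
Under Assumption \ref{assm}, $P(\bar a\ne a^*)\le(1-\xi)^K$ for every exploration length $K$.
\end{proposition}

\begin{proof}
Call an endorsed stage \emph{good} if $a^t=a^*$ and \emph{bad} otherwise. Define independent random variables $Z_1,\dots,Z_K$ by
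\[
Z_t=\begin{cases}
(M-1)/M&\text{if stage $t$ is good},\\
M/(M-1)&\text{if stage $t$ is bad},\\
1&\text{if stage $t$ is not endorsed}.
\end{cases}
\]
A stage is bad with probability at most $(M-1)s$, so \eqref{eq:gap} gives
\begin{equation}\label{eq:mean}
\mathrm{E}[Z_t]=1-\frac{\theta(a^*)}{M}+\frac{P(t\text{ is bad})}{M-1}\le1-(s+\xi)+s=1-\xi.
\end{equation}
If $\bar a_i\ne a_i^*$ for some agent $i$, then
\begin{equation}\label{eq:count}
\#\{\text{good stages}\}\le c_i(a_i^*)\le c_i(\bar a_i)\le\#\{\text{bad stages}\},
\end{equation}
and hence $Z_1\cdots Z_K\ge1$. By Markov's inequality and independence,
\[
P(\bar a\ne a^*)\le\mathrm{E}[Z_1\cdots Z_K]\le(1-\xi)^K.\qedhere
\]
\end{proof}

Summing over the stages now gives \cite[Theorem 1]{kds}.

\begin{theorem}[Main Result]\label{thm:main}
Let Assumption \ref{assm} hold, and run SBC-PE with exploration length $K=\frac{\log(4MT\xi^2)}{2\xi^2}$. Then
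\begin{equation}\label{eq:bound}
\mathrm{E}[R_T]<\frac{\Delta}{2\xi^2}\left(1+\log(4MT\xi^2)\left(1-\frac{1}{2T\xi^2}\right)\right).
\end{equation}
\end{theorem}

\begin{proof}
Put $\beta\coloneqq1/(2T\xi^2)$. Since $\xi<1/2$, Proposition \ref{prop} gives
\[
P(\bar a\ne a^*)\le e^{-K\xi}\le e^{-2K\xi^2}=\frac{\beta}{2M}.
\]
A stage adds at most $\Delta$ to the regret, and adds nothing if $a^t=a^*$. Its expected contribution is therefore less than $\Delta$ during exploration and less than $\beta\Delta$ during exploitation. Thus
\[
\mathrm{E}[R_T]<\Delta\bigl(K+(T-K)\beta\bigr)=\Delta\bigl(T\beta+K(1-\beta)\bigr),
\]
which is \eqref{eq:bound}.
\end{proof}

\begin{remark}
As in \cite{kds}, the theorem treats $K^*\coloneqq\log(4MT\xi^2)/(2\xi^2)$ as an admissible exploration length. This number lies in $(0,T)$ for all large $T$, but it need not be an integer. If $K^*\in(0,T)$ is not an integer, \eqref{eq:bound} holds unchanged with either rounding.

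To see this, write the right side of \eqref{eq:bound} as $\Delta B$ with $B=K^*+(T-K^*)\beta$. If $\beta>1$, then $B>T$ and the claim is trivial, so let $\beta\le1$. For either rounding $K$, we have $(1-\xi)^K\le2(1-\xi)^{K^*}\le\beta/M<\beta$.
\begin{itemize}[noitemsep]
\item If $K=\lfloor K^*\rfloor$, then $\mathrm{E}[R_T]/\Delta<K+(T-K)\beta\le B$.
\item If $K=\lceil K^*\rceil$, note that $\beta\le1$ gives $2K^*\xi^2\ge\log(2M)>1$, and that $\xi<\theta(a^*)<1/|A|$. Hence $K>1/(2\xi^2)>1/\xi>|A|$. In expectation, exploration costs at most $\Delta K(1-1/|A|)<\Delta(K-1)<\Delta K^*$, and exploitation costs at most $\Delta(T-K^*)\beta$.
\end{itemize}
\end{remark}

Proposition \ref{prop} is stronger than the theorem needs, and so the agents can stop exploring earlier.

\begin{corollary}\label{cor}
Let Assumption \ref{assm} hold and let $T\xi\ge1$. With $K=\lceil\xi^{-1}\log(T\xi)\rceil$, SBC-PE satisfies
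\[
\mathrm{E}[R_T]\le\Delta+\frac{\Delta}{\xi}\bigl(1+\log(T\xi)\bigr).
\]
\end{corollary}

\begin{proof}
We have $0\le K\le T$ because $0\le\log(T\xi)\le T\xi$. Proposition \ref{prop} gives $\mathrm{E}[R_T]\le\Delta(K+Te^{-K\xi})$, where $K\le1+\xi^{-1}\log(T\xi)$ and $Te^{-K\xi}\le1/\xi$.
\end{proof}

\section{Numerical Example}\label{sec:example}

We evaluate the formulas on a small game. Take two agents with $A_i=\{0,1\}$, $w_i=1$ and $\lambda_i=0.2$. Both receive $3/4$ at $a^*=(1,1)$ and $1/4$ elsewhere, so $M=|A|=4$ and $\Delta=\Delta_1=1$. Assumption \ref{assm} holds with $\epsilon=1/9$ and $\delta=4$. Then $\theta(a^*)=1/12$ and $s=\xi=1/108$, and
\[
\mathrm{E}[Z_t]=1-\tfrac1{48}+\tfrac1{108}=1-\tfrac5{432}<1-\xi,
\]
in agreement with \eqref{eq:mean}. For $T=10^6$, Theorem \ref{thm:main} prescribes about $4.2\times10^4$ exploration stages and bounds the expected regret by about $4.8\times10^4$. Corollary \ref{cor} prescribes $987$ stages and bounds it by $1096$.

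\section{Discussion \& Conclusion}\label{sec:conclusion}

The regret bound for SBC-PE rests on the mean \eqref{eq:mean} of a three-valued random variable and the comparison \eqref{eq:count} of two counts. The outer terms of \eqref{eq:count} depend neither on which agent errs nor on which action it picks. One event therefore covers all errors, and no union bound is needed. The empirical frequencies, their marginals and the uniform accuracy event of \cite{kds} do not appear, and Markov's inequality is the only probabilistic inequality used.

The shorter route also loses less. Hoeffding's inequality does not exploit the rarity of endorsements, which is why it yields an exponent quadratic in $\xi$. Computing the mean directly yields a linear one. As a result, the coefficient of $\log T$ in Corollary \ref{cor} is smaller than the leading coefficient in Theorem \ref{thm:main} by the factor $1/(2\xi)$, which exceeds $M|A|/2$ by \eqref{eq:gap}. In both results, choosing $K$ requires knowledge of $\xi$.

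\end{document}
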